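# Oversized univariate blocks and the worst-case error of the BSOS-SPLD hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what is gained by enlarging the univariate semidefinite blocks in the BSOS-SPLD hierarchy of Jiao, Lee and Thao. Fix a nonseparable polynomial $l$ and minimize $s+l$ over the unit box. Here $s$ is separable of degree $2m$, has arbitrarily large coefficients, and does not increase under projection onto the box. At relaxation order $k$, with univariate blocks of size $d+1$, we show that the worst-case error has exact order
$$k^{-1/2}+d^{-1}(d^2/k)^{1/(2m-2)}.$$
If the degree of $s$ is also free, accuracy $\epsilon$ requires an order exponential in $1/\epsilon$ when the blocks are fitted to the degree. Blocks of size at least $1/\epsilon$ reduce this to $\Theta(\epsilon^{-2})$. The upper bound extends to general constraints under an exact penalty condition.

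## 1. Introduction

Jiao, Lee and Thao [7] test their hierarchy for *separable plus lower degree* (SPLD) polynomials with univariate semidefinite blocks much larger than the degree requires. For degree 8, they use blocks of size 28 and 40, and they suggest that larger blocks lower the relaxation order needed. We ask whether this is true, and by how much.

Consider the problem
$$f^*:=\min\{s(\mathbf x)+l(\mathbf x):\ 0\le f_i(\mathbf x)\le1,\ i=1,\dots,n'\},\tag{P}$$
where $s(\mathbf x)=\sum_{j=1}^ns_j(x_j)$ is separable, $f_j=x_j$ for $j\le n$, and the feasible set is nonempty. For $n'=n$, the feasible set is the box $[0,1]^n$. Let $\mathcal H_k$ be the convex cone generated by the products $\prod_if_i^{p_i}(1-f_i)^{q_i}$ with $\sum_i(p_i+q_i)\le k$. Let $\Sigma[\mathbf x]_r$ denote the sums of squares (SOS) of degree at most $2r$. The BSOS-SPLD relaxation of order $k$ is
$$\mu_k^{d,r}:=\sup\Big\{\mu:\ s+l-\mu\in\mathcal H_k+\Sigma[\mathbf x]_r+\sum_{j=1}^n\Sigma[x_j]_d\Big\}.$$

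The earlier results closest to our question are the following.

(i) Convergence of $\mu_k^{d,r}$ to $f^*$ is proved in [7], following the bounded degree SOS hierarchy [9]. A variant with a cheaper multivariate block appears in [12]. These proofs use the certificate with all SOS terms zero, so they do not detect $d$.

(ii) De Klerk and Laurent [3] prove an $O(1/k)$ error bound for $\mathcal H_k$ on the box. Heijmans-Kuryatnikova, Vera and Zuluaga [6] give bounds for general constraints. For Putinar certificates on the box, the optimal rate $k^{-4}$ is announced in [10]. All these bounds grow with a norm of the whole objective, so none is uniform in $s$.

(iii) Bauermeister et al. [2] bound the discretization error of a Lagrangian relaxation by approximating Lipschitz dual variables. Wu and Yang [11] compare measures with close moments by interpolating Lipschitz functions at atoms, and in [13] the function is smoothed first. We use these ideas, together with the classical argument on extremal polynomials in Chebyshev systems [8].

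### Contributions

**(C1)** We measure the error against the coupling term $l$ alone.

**Definition 1.1.** A separable polynomial $s$ is *confining* if, for each $j$, we have $s_j(t)\ge s_j(0)$ for $t\le0$ and $s_j(t)\ge s_j(1)$ for $t\ge1$. For (P) on the box, with $l$ and $r$ fixed, put
$$E(m,d,k):=\sup\{f^*-\mu_k^{d,r}:\ s\text{ confining},\ \deg s\le2m\}.$$

**Remark 1.1 (Why this worst case?).**

(a) The univariate blocks exist to absorb $s$, and $E$ measures how well they do so. The class contains $Mt^{2m}$ and the penalties $M\prod_i(t-a_i)^2$ for discrete variables, with $a_i\in[0,1]$ and any $M>0$.

(b) Some condition outside the box is necessary. Take $s=Mw(x_1)$ with $w(t)=t(1-t)(t-\frac12)^2$, and suppose the error stays bounded as $M\to\infty$. Restrict the certificates to a line parallel to the first axis and divide by $M$. In the limit, $w=H+\sigma$, where $\sigma$ is SOS and $H$ is a nonnegative combination of products $t^a(1-t)^b$. Evaluation at $\frac12$ gives $H=0$, although $w$ is not SOS.

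(c) The experiments in [7] do not settle the question. No univariate square in a certificate has degree above $\max\{\deg(s+l),2r,k\max_i\deg f_i\}$, since nothing could cancel its leading term. Hence the choices $d=27$ and $d=39$ for problem $(\mathrm P_{6,8})$ at $k=1$ in [7, Table 1] have the same exact value. The different values reported there are a numerical effect.

**(C2)** For every nonseparable $l$ with $\deg l\le2r$, and for $r<m\le d$, we prove that $E(m,d,k)$ has exact order
$$R(m,d,k):=\frac1{\sqrt k}+\frac1d\Big(\frac{d^2}k\Big)^{1/(2m-2)},$$
jointly in $d$ and $k$ (Theorem 4.1). The relaxation order needed for a small accuracy $\epsilon$ is therefore
$$k=\Theta\big(\epsilon^{-2}\,(1+(d\epsilon)^{-(2m-4)})\big).$$
For quartic $s$, larger blocks gain at most a constant factor. From degree six on, the required order falls like $d^{-(2m-4)}$ until $d$ reaches $1/\epsilon$.

**(C3)** Suppose the degree $2m$ is also free and the blocks have size $\max\{m,d\}+1$. Then the worst-case error has exact order $k^{-1/2}+1/(d+\log k)$ (Theorem 4.2). Oversized blocks thus give an exponential saving, already for the separable plus quadratic polynomials of [1].

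**(C4)** The upper bound holds for general constraints under an exact penalty condition (Theorem 3.1).

### Outline

Section 2 collects notation and tools. Section 3 proves the upper bound. Section 4 proves the matching lower bounds, and Section 5 concludes. Three technical lemmas are proved in the Appendix.

## 2. Preliminaries

We write $\mathbb R[t]_N$ for the polynomials of degree at most $N$, $\|\cdot\|$ for the supremum norm, and $a_+=\max\{a,0\}$. Let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N$ in $2\theta$. In this section, in Section 3.1 and in the Appendix, $C$ and $c$ denote positive absolute constants that may change between occurrences.

Recall that a nonnegative univariate polynomial is SOS. We also use four classical facts; see [4].

- **Jackson's theorem.** A $\pi$-periodic $L$-Lipschitz function is within $CL/N$ of $\mathcal T_N$. A $C^2$ function on a compact interval is within $O(N^{-2})$ of $\mathbb R[t]_N$.
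- **Bernstein's inequalities.** We have $\|F'\|\le N\|F\|$ for polynomials of degree $N$ on the unit disc, and for bounded functions on $\mathbb R$ with spectrum in $[-N,N]$. For $F\in\mathbb R[t]_N$, we have $\|F^{(j)}\|_{[-1/2,1/2]}\le C_jN^j\|F\|_{[-1,1]}$.
- **Bernstein's theorem.** On $[-1,1]$, the distance from $|t|$ to $\mathbb R[t]_N$ is at least $c/N$.
- **Alternation.** Let $V$ be a $\nu$-dimensional space of continuous functions on a compact interval, whose nonzero elements have fewer than $\nu$ zeros. The error of a best uniform approximation from $V$ to a continuous function attains its maximal modulus with alternating signs at $\nu+1$ points.

The Bernstein coefficients of $p\in\mathbb R[t]_K$ are defined by $p=\sum_{a=0}^Kb_a(p)\binom Kat^a(1-t)^{K-a}$. In several variables we use the tensor product basis. Since $b_a(t^i)=\binom ai/\binom Ki$, comparing sampling with and without replacement gives $|b_a(t^i)-(a/K)^i|\le i^2/K$. Hence, for $Q=\sum_\alpha Q_\alpha\mathbf x^\alpha$ of degree at most $K$,
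$$|b_{\mathbf a}(Q)-Q(\mathbf a/K)|\le K^{-1}\sum_\alpha|\alpha|^2|Q_\alpha|.\tag{2.1}$$

We need a pointwise form of this estimate. It rests on a known type of bound for elementary symmetric polynomials; cf. [5].

**Lemma 2.1.** *For $p\in\mathbb R[t]_K$ and $t=a/K$,*
$$|b_a(p)-p(t)|\le\mathcal E_t(p):=\sum_{j\ge2}\frac{|p^{(j)}(t)|}{j!}\Big(\frac jK\Big)^{j/2}.$$

**Lemma 2.2.** *Let $1\le j\le N$, $T\in\mathcal T_N$ and $\Pi(\theta)=\prod_{i=1}^j\sin^2(\theta-\theta_i)$ with real $\theta_i$. Then $T=S+\Pi G$, where $S\in\mathcal T_j$ and $G$ is a real trigonometric polynomial with $\|G\|\le(8N)^{2j}\|T\|/(2j)!$.*

**Lemma 2.3.** *Let $N\ge1$ be odd and $m\ge2$.*

*(a) There is $\Omega_N\in\mathbb R[t]_{2N-2}$, positive on $\mathbb R$, such that for $|t|\le2$ and $z\in\mathbb C$,*
$$c\le(1+N^2t^2)\,\Omega_N(t)\le C,\qquad|\Omega_N(t+z)|\le Ce^{CN|z|}\Omega_N(t).$$

*(b) There are $\chi_i\in\Sigma[t]_{(N-1)(m+1)}$, $-N\le i<2N$, with the following property. Put $\chi_*=1-\sum_i\chi_i$, $A_i(t)=1+(Nt-i)^2$ and $A_*=N^2$. Then on $[0,1]$, with $i$ ranging over all indices including $*$,*
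$$\chi_i\ge0,\qquad\sum_i\chi_iA_i^m\le C^m,\qquad|\chi_i^{(\alpha)}|\le C^m(CmN)^\alpha\chi_i\quad(\alpha\ge0).$$

The proofs of these lemmas are deferred to the Appendix.

## 3. Upper bounds

### 3.1. Lowering a univariate polynomial

The main step subtracts an SOS from an arbitrarily large polynomial while keeping the result almost above a given Lipschitz function. The derivatives of the result can be large only where it stays well above that function.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $m\ge2$ and $0<\eta\le1$. Let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and let $u\in\mathbb R[t]_{2m}$ satisfy $u\ge\phi$. Then there is $p\in\mathbb R[t]_{2m}$ such that, on $\mathbb R$,*
$$p\le u,\qquad\Delta:=p-\phi+\frac{C_0\eta}m(1+t^2)\ge0,$$
*and, for $j\ge1$,*
$$\frac{|p^{(j)}|}{j!}\le C^m\Big[\eta^{3-2m-(j-2)_+}(1+t^2)^m+\eta^{-j}\Delta\Big].\tag{3.1}$$

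*Proof.* We may assume that $\phi(0)=0$. After decreasing $\eta$ by a factor less than two, we may also assume that $\eta=2^{-I}$ with $I\in\mathbb N$. Write $\tilde p(\theta)=\cos^{2m}\theta\;p(\tan\theta)$. This maps $\mathbb R[t]_{2m}$ bijectively onto $\mathcal T_m$ and preserves inequalities.

*Step 1: a smooth lower barrier.* The function $\psi(\theta)=\cos^2\theta\;\phi(\tan\theta)$ extends to a $\pi$-periodic $3$-Lipschitz function with $\|\psi\|\le1$. Choose $\psi_i\in\mathcal T_{2^im}$ with $\|\psi-\psi_i\|\le C_02^{-i-1}/m$, and put
$$g(t)=(1+t^2)\Big(\psi_I(\arctan t)-\frac{C_0\eta}{2m}\Big).$$
Then $\phi-\frac{C_0\eta}m(1+t^2)\le g\le\phi$. By telescoping, $\tilde g$ is a sum of terms in $\mathcal T_{2^{i+1}m}$ of norm at most $C2^{-i}$, for $0\le i\le I$. Apply Lemma 2.2 to each term. For $j\in\{m-1,m\}$ and any product $\Pi_j$ of $j$ squared sines as in that lemma, we obtain
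$$\tilde g=S_j+\Pi_jG_j,\qquad S_j\in\mathcal T_j,\qquad\|G_j\|\le C^m\sum_{i\le I}2^{i(2j-1)}\le C^m\eta^{1-2j}.\tag{3.2}$$

*Step 2: a minimal majorant.* Let $\tilde p$ minimize $\int_0^\pi\tilde p$ over the nonempty compact set $\{\tilde p\in\mathcal T_m:\tilde g\le\tilde p\le\tilde u\}$. Then $p\le u$ and $0\le p-g\le\Delta$.

The zeros of $\tilde p-\tilde g$ have even multiplicity. Suppose there were at most $2m$ of them modulo $\pi$, counted with multiplicity. We could then subtract from $\tilde p$ a small multiple of the corresponding product of squared sines, contradicting minimality. Hence $\tilde p-\tilde g$ is divisible by $\prod_{i=1}^{m+1}\sin^2(\theta-\theta_i)$ for some nodes $\theta_i$, possibly repeated.

We use the metric $\rho(\theta,\theta')=|\sin(\theta-\theta')|$ on $\mathbb R/\pi\mathbb Z$. Number the nodes so that $\rho(\theta_m,\theta_{m+1})$ is their diameter, and take $\Pi_j=\prod_{i=1}^j\sin^2(\theta-\theta_i)$ in (3.2).

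*Step 3: the large part of $\tilde p$.* The polynomial $\tilde p-S_m$ is a constant multiple of $\Pi_m$. The remaining node shows that the constant is $G_m(\theta_{m+1})$. Thus $\|\tilde p-\tilde g\|\le2\|G_m\|$.

Likewise, $(\tilde p-S_{m-1})/\Pi_{m-1}$ lies in $\mathcal T_1$. Write it as $\lambda\sin^2(\theta-\theta_0)+\lambda_0$ with $\lambda\ge0$. Then
$$\tilde p-\tilde g=\Pi_{m-1}\cdot\big(\lambda\sin^2(\theta-\theta_0)+\lambda_0-G_{m-1}\big).\tag{3.3}$$
The last factor is nonnegative and vanishes at $\theta_m$ and $\theta_{m+1}$. In particular, $|\lambda_0|\le\|G_{m-1}\|$.

Put $\Pi=\prod_{i=0}^{m-1}\sin^2(\theta-\theta_i)$. Its top Fourier coefficient shows that $\|\Pi\|\ge4^{-m}$, so $4^{-m}\lambda\le2\|G_m\|+2\|G_{m-1}\|$. For a suitable $M=C^m\eta^{3-2m}$, we conclude that
$$\|G_{m-1}\|\le M,\qquad\lambda\le M\eta^{-2},\qquad\tilde p=\lambda\Pi+Z\ \text{ with }Z\in\mathcal T_m,\ \|Z\|\le3M.$$

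*Step 4: derivatives.* In the variable $t$, the term $Z$ is a combination of the polynomials $(1+\mathrm it)^{m+a}(1-\mathrm it)^{m-a}$, $|a|\le m$, with coefficients of modulus at most $3M$. Its Taylor coefficients at $t$ are therefore at most $C^mM(1+t^2)^m$. This settles the case $\lambda=0$.

Let $\lambda>0$ and $\gamma=\sqrt{2M/\lambda}\ge\eta$. By (3.3), both $\theta_m$ and $\theta_{m+1}$ lie within $\gamma$ of $\theta_0$. Since they realize the diameter, all nodes lie within $3\gamma$ of $\theta_0$.

The term $\lambda\Pi$ corresponds to $\lambda\prod_{i=0}^{m-1}(t\cos\theta_i-\sin\theta_i)^2$. For $j\le2m$, its $j$-th Taylor coefficient at $t=\tan\theta$ has modulus at most
$$4^m\lambda\varrho^{2m-j}(1+t^2)^m,\qquad\varrho:=\max_{0\le i<m}\rho(\theta,\theta_i)\le1.$$

If $\rho(\theta,\theta_0)\le6\gamma$, then $\lambda\varrho^2\le162M$. Together with $\lambda\le M\eta^{-2}$, this gives $\lambda\varrho\le13M/\eta$. Since $m\ge2$, we get $\lambda\varrho^{2m-j}\le162M\eta^{-(j-2)_+}$.

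If $\rho(\theta,\theta_0)>6\gamma$, then $\varrho\ge\eta$ and $\rho(\theta,\theta_i)\ge\varrho/3$ for $0\le i<m$. Now (3.3) gives $\tilde p-\tilde g\ge\frac12\lambda(\varrho/3)^{2m}$, so $\lambda\varrho^{2m-j}(1+t^2)^m\le2\cdot9^m\eta^{-j}\Delta$. In both cases (3.1) follows. ∎

Larger blocks let us apply this lemma separately on intervals of length about $m/d$ and glue the results.

**Proposition 3.1.** *Let $2\le m\le d$ and $K\ge4$, and let $u,\phi$ be as in Lemma 3.1. There is $\sigma\in\Sigma[t]_d$ such that $\deg(u-\sigma)\le K$ and*
$$b_a(u-\sigma)\ge\phi(a/K)-C\,R(m,d,K),\qquad a=0,\dots,K.$$

*Proof.* Define $\eta>0$ by $\eta^{2m-2}=C_*^m\,d^2/K$, where $C_*\ge2$ is an absolute constant chosen below.

*Case 1: $\eta>1$.* Here $1/d\le C_*R(m,d,K)$. It suffices to obtain the error $C/N$ with $N=\min\{d,\lfloor\sqrt K\rfloor\}$.

Fix a probability density $\kappa$ with finite first moment and spectrum in $[-\frac12,\frac12]$. Let $g$ be the convolution of $\phi$ with $N\kappa(N\cdot)$. Then $\|g-\phi\|\le C'/N$ for an absolute $C'$, and $\|g^{(j)}\|\le(N/2)^{j-1}$ for $j\ge1$. Put
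$$p(t)=\sum_{j<2N}\frac{g^{(j)}(\frac12)}{j!}\big(t-\tfrac12\big)^j-\frac{(N/2)^{2N-1}}{(2N)!}\big(t-\tfrac12\big)^{2N}-\frac{C'}N.$$
Taylor's formula gives $p\le\phi\le u$ on $\mathbb R$, so $\sigma:=u-p\in\Sigma[t]_d$. On $[0,1]$, for $0\le j\le2N$, it also gives
$$|(p+C'/N-g)^{(j)}|\le2(N/2)^{j-1}\,\frac{(N/4)^{2N-j}}{(2N-j)!}\le4N^{j-1}.$$
Indeed, the last fraction is at most $1$ for $j\le N$, and at most $e^{N/4}\le2^j$ for $j>N$. Hence $|p-\phi|\le C/N$ and $\mathcal E_t(p)\le5N^{-1}\sum_{j\ge2}j^{j/2}/j!\le C/N$ on $[0,1]$. Since $2N\le K$, Lemma 2.1 completes this case.

*Case 2: $\eta\le1$.* Then $2d\le K$. Let $N$ be the largest odd integer with $N(m+1)\le d+1$, so that $d/5\le mN\le d$. Put $\varepsilon=C_0\eta/(mN)$.

Apply Lemma 3.1 with parameter $\eta/N$ to obtain $p_*\le u$. Set
$$P_*=p_*+\varepsilon(1+t^2),\qquad\Delta_*=P_*-\phi\ge0.$$
Next, for $-N\le i<2N$, apply the lemma with parameter $\eta$ to $y\mapsto NP_*((i+y)/N)$ and $y\mapsto N\phi((i+y)/N)$. Scaling back gives $P_i\in\mathbb R[t]_{2m}$ with
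$$P_i\le P_*,\qquad\Delta_i:=P_i-\phi+\varepsilon A_i\ge0.$$
With $\chi_i$ from Lemma 2.3, define
$$\sigma=(u-p_*)+\sum_{i\ne*}\chi_i\,(P_*-P_i).$$
This polynomial is nonnegative and has degree at most $2(N-1)(m+1)+2m\le2d$. Moreover,
$$p:=u-\sigma=\sum_i\chi_iP_i-\varepsilon(1+t^2),$$
where sums over $i$ now include $*$.

Fix $t=a/K$, and evaluate all functions at this point. Jensen's inequality and Lemma 2.3 give $\sum_i\chi_iA_i\le C$. Therefore
$$p(t)\ge\phi(t)+\sum_i\chi_i\Delta_i-C\varepsilon.\tag{3.4}$$
Let $Q_i$ be $P_i$ minus the constant $\phi(t)$. For every $i$ and $0\le j\le2m$,
$$\frac{|Q_i^{(j)}|}{j!}\le C^mN^j\Big[N^{-1}\eta^{3-2m-(j-2)_+}A_i^m+\eta^{-j}\Delta_i\Big].$$
For $j=0$, this follows from the definition of $\Delta_i$. For $j\ge1$, it follows from (3.1), using $N^{2m-3+(j-2)_+}\le N^{j-1}A_*^m$ when $i=*$.

We now apply the product rule and Lemma 2.3, with the inequalities
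$$(\alpha+j)^{\alpha+j}\le(2\alpha)^\alpha(2j)^j,\qquad(2\alpha)^{\alpha/2}\le C^\alpha\alpha!,\qquad(2j)^{j/2}\le(2m)^j.$$
For $\nu=C_1d/\sqrt K$, with $C_1$ absolute, they give
$$\mathcal E_t(\chi_iQ_i)\le C^m\chi_i\sum_{\alpha+j\ge2}\Big(\frac\nu\eta\Big)^{\alpha+j-2}\Big[\frac{\nu^2\eta^{3-2m}}NA_i^m+\frac{\nu^2}{\eta^2}\Delta_i\Big].$$
The constants here do not depend on $C_*$. By the choice of $\eta$,
$$\nu^2=C_1^2C_*^{-m}\eta^{2m-2}\le C_1^2C_*^{-m}\eta^2.$$
For large $C_*$ we have $\nu/\eta\le\frac12$, and summation over $i$ yields
$$\mathcal E_t(p)\le\Big(\frac C{C_*}\Big)^m\Big[\frac\eta N+\sum_i\chi_i\Delta_i\Big]+\varepsilon.$$
Fix $C_*\ge2C$. Since $2^{-m}\le1/m$, we obtain $\mathcal E_t(p)\le C\varepsilon+\sum_i\chi_i\Delta_i$. Lemma 2.1 and (3.4) give $b_a(p)\ge\phi(t)-C\varepsilon$. Finally, $\varepsilon\le5C_0\eta/d\le5C_0C_*R(m,d,K)$. ∎

### 3.2. The error of the hierarchy

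Let $V(\mathbf y)$ be the Euclidean distance from $(f_1(\mathbf y),\dots,f_{n'}(\mathbf y))$ to $[0,1]^{n'}$. We use the following exact penalty condition.

**Assumption 3.1.** There is $\Lambda>0$ such that, for all $\mathbf x\in\mathbb R^n$ and $\mathbf y\in[0,1]^n$,
$$s(\mathbf x)+l(\mathbf y)+\Lambda\|\mathbf x-\mathbf y\|_1+\Lambda V(\mathbf y)\ge f^*.$$

Put $L=\max_j\|\partial_jl\|_{[0,1]^n}$. On the box, every confining $s$ satisfies Assumption 3.1 for all positive $\Lambda\ge L$. Indeed, projecting $\mathbf x$ onto the box increases neither $s(\mathbf x)$ nor $\|\mathbf x-\mathbf y\|_1$.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Let $2\le m\le d$, $\deg s\le2m$ and $k\ge n'\max\{4,\deg l,2\max_i\deg f_i\}$. Then, for every $r\ge0$,*
$$f^*-\mu_k^{d,r}\le C(1+\Lambda)\,R(m,d,k),$$
*where $C$ depends only on $l$ and the constraints.*

*Proof.* Put $K=\lfloor k/n'\rfloor$ and $\phi_j(t)=\inf_x\{s_j(x)+\Lambda|x-t|\}$. By Assumption 3.1, each $\phi_j$ is finite. It is $\Lambda$-Lipschitz and at most $s_j$, and
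$$\sum_j\phi_j(y_j)+l(\mathbf y)+\Lambda V(\mathbf y)\ge f^*\quad\text{on }[0,1]^n.$$
Proposition 3.1, scaled by $\Lambda$, gives a polynomial $\sigma_j\in\Sigma[x_j]_d$ for each pair $s_j,\phi_j$.

We lift the remaining constraints as in [6]. Put $G(\mathbf y,\mathbf z)=\sum_{i>n}(z_i-f_i(\mathbf y))^2$. On $[0,1]^{n'}$ we have $V\le\sqrt G\le\sqrt K\,G+K^{-1/2}$. Consider
$$P(\mathbf y,\mathbf z)=\sum_j(s_j-\sigma_j)(y_j)+l(\mathbf y)+\Lambda\sqrt K\,G(\mathbf y,\mathbf z).$$
By Proposition 3.1 and (2.1), every Bernstein coefficient of $P$ is at least
$$\mu:=f^*-C\Lambda R(m,d,K)-\Lambda K^{-1/2}-C(1+\Lambda\sqrt K)/K.$$
Substitute $\mathbf y=\mathbf x$ and $z_i=f_i(\mathbf x)$ in the Bernstein expansion of $P-\mu$. This gives $s+l-\sum_j\sigma_j-\mu\in\mathcal H_k$. Since $R(m,d,K)\le\sqrt{2n'}\,R(m,d,k)$, the result follows. ∎

**Example 3.1.** The test problem (SPM) of [7] minimizes $x_1^{2m}+x_2^{2m}+l$ over a quarter of the unit disc. Given $\mathbf x$ and $\mathbf y$, put $\mathbf y'=\mathbf y/\max\{1,\|\mathbf y\|_2\}$ and $x_j'=\min\{|x_j|,y_j'\}$. Then $\mathbf x'$ is feasible, $s(\mathbf x')\le s(\mathbf x)$ and $\|\mathbf x'-\mathbf y\|_1\le\|\mathbf x-\mathbf y\|_1+2V(\mathbf y)$. Thus Assumption 3.1 holds with $\Lambda=2L$ for all $m$.

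## 4. Lower bounds and sharp rates

In this section, the feasible set is the box, $l$ is nonseparable, $\deg l\le2r$ and $r<m\le d$. Constants may depend on $l$ and $r$. We write $h=k^{-1/2}$.

### 4.1. Reduction to one variable

After renumbering the variables, $\partial_1\partial_2l\not\equiv0$. Choose $\mathbf z,\mathbf z'\in(0,1)^n$ that differ only in the second coordinate and satisfy $\partial_1l(\mathbf z)<\partial_1l(\mathbf z')$. Put $J=[-z_1,1-z_1]$ and
$$l_0(t)=l(\mathbf z+t\mathbf e_1),\qquad l_1(t)=l(\mathbf z'+t\mathbf e_1),\qquad g=l_0-l_1-l_0(0)+l_1(0).$$
Then $g(t)=-t\,g_1(t)$ for a polynomial $g_1$ with $g_1(0)>0$. Fix $t_1>0$ such that $[-t_1,t_1]$ lies in the interior of $J$ and $g_1>0$ on it.

Call $v\in\mathbb R[t]_{2m}$ a *test polynomial* if $v\ge g_+$ on $J$, and $v-l_0$ is nonincreasing to the left of $J$ and nondecreasing to the right of $J$. Let $\mathcal H_k'$ be the cone generated by the products $(z_1+t)^a(1-z_1-t)^b$ with $a+b\le k$.

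**Lemma 4.1.** *If $v$ is a test polynomial and $\epsilon>E(m,d,k)$, there is $F\in\mathbb R[t]_{2d}$ such that*
$$F=H+\sigma,\qquad H\in\mathcal H_k',\qquad\sigma\in\Sigma[t]_r,\qquad g_+\le F\le v+\epsilon\ \text{ on }J.$$

*Proof.* Let $\lambda$ be the affine function with $\lambda(z_2)=0$ and $\lambda(z_2')=l_0(0)-l_1(0)$. Define
$$s_1(z_1+t)=v(t)-l_0(t),\qquad s_2(x)=\lambda(x)+M(x-z_2)^2(x-z_2')^2,$$
and $s_j(x)=M(x-z_j)^2$ for $j\ge3$. For large $M$, the polynomial $s$ is confining.

Within the box, the penalty terms vanish together only on the segments $\mathbf z+J\mathbf e_1$ and $\mathbf z'+J\mathbf e_1$. There $s+l$ equals $v$ and $v-g$, respectively, and both are nonnegative. Hence $\liminf_{M\to\infty}f^*\ge0$, and $s+l+\epsilon$ has a certificate of order $k$ for large $M$.

Let $\sigma_1$ be its first univariate term, and put $F=v+\epsilon-\sigma_1(z_1+\cdot)$. Restriction to the first segment gives $F\in\mathcal H_k'+\Sigma[t]_r$. Restriction to the second gives $F-g\ge0$ on $J$. ∎

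On $[-t_1,t_1]$, each generator $B$ of $\mathcal H_k'$ satisfies $(\log B)''\ge-Ck$ and $|B^{(j)}|\le(Ck)^jB$. By the Cauchy–Schwarz and triangle inequalities, every $H\in\mathcal H_k'$ therefore satisfies
$$H(t)^2\le C\,H(t-\delta)H(t+\delta)\quad(|\delta|\le2h),\qquad|H^{(j)}(t)|\le(Ck)^jH(t),\tag{4.1}$$
provided all arguments lie in $[-t_1,t_1]$. Also, let $L_0,\dots,L_r$ be the Lagrange basis for distinct points $a_0,\dots,a_r$. Interpolating each polynomial that is squared in $\sigma\in\Sigma[t]_r$ gives
$$\sigma(t)\le\Big(\sum_iL_i(t)^2\Big)\Big(\sum_i\sigma(a_i)\Big).\tag{4.2}$$

Finally, there is a constant $A$ such that
$$v(t)=Aa_1\prod_{i=1}^{m'}(t/a_i-1)^2\tag{4.3}$$
is a test polynomial whenever $r<m'\le m$ and $0<a_i\le t_1/2$. Indeed, $g\le0$ on $[0,t_1]$, and $v\ge A|t|/2$ elsewhere. For $|t|\ge t_1$, the derivative $v'$ has the sign of $t$ and modulus at least $2A(|t|/t_1)^{2m'-1}$. This exceeds $|l_0'|$ when $A$ is large.

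### 4.2. Three families of hard instances

The first family gives an error that no block size can remove.

**Proposition 4.1.** *We have $E(m,d,k)\ge c\,k^{-1/2}$.*

*Proof.* Since $E$ is nonincreasing in $k$, we may assume that $(r+1)h\le t_1/2$. Take $a_i=ih$, $1\le i\le r+1$, in (4.3), and suppose that $E(m,d,k)<\epsilon\le h$.

In Lemma 4.1, both $H$ and $\sigma$ are at most $\epsilon$ at each $a_i$. Thus $\sigma(-h)\le C\epsilon$ by (4.2). By (4.1),
$$H(-h)^2\le CH(h)H(-3h)\le C\epsilon\,(v(-3h)+\epsilon)\le C\epsilon h.$$
Hence $ch\le g(-h)\le F(-h)\le C\sqrt{\epsilon h}$, which proves the claim. ∎

The second family has $m-1$ shallow minima close together and one steep minimum nearby. The univariate square must remove the steep minimum but leave the shallow ones. It cannot do both when their distance is much less than $1/d$.

**Proposition 4.2.** *There is $c_m>0$, depending on $l$, $r$ and $m$, such that*
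$$E(m,d,k)\ge c_m\,d^{-1}(d^2/k)^{1/(2m-2)}.$$

*Proof.* In this proof, constants may also depend on $m$. For $\beta>0$, put $\varrho=(h/\beta)^{1/(m-1)}$ and $\ell=\varrho\beta$. We claim that there is $c_1\in(0,1)$ such that
$$\beta d\le c_1\ \text{ and }\ \varrho\le c_1\quad\Longrightarrow\quad E(m,d,k)\ge c_1\ell.$$
The claim suffices. Take $\beta=c_1/d$. If $\varrho\le c_1$, it gives the stated bound. Otherwise $dh>c_1^m$, so $d^{-1}(dh)^{1/(m-1)}\le Ch$, and Proposition 4.1 applies.

Suppose the claim fails. Then there is a sequence of parameters $d,k,\beta$ and numbers $\epsilon>E(m,d,k)$ along which $\theta:=\beta d$, $\varrho$ and $\epsilon/\ell$ all tend to zero. In (4.3), take $a_i=i\ell$ for $i<m$ and $a_m=\beta$. Thus, for a constant $A'$,
$$v(t)=A'\ell\,(t/\beta-1)^2\prod_{i=1}^{m-1}(t/\ell-i)^2.$$
Let $F=H+\sigma$ be given by Lemma 4.1. Put $S=\ell\varrho^{2-2m}$ and $\Phi(y)=F(\beta y)/S$.

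*Step 1: the scale $\beta$.* On $[-t_1,t_1]$ we have $0\le F\le CS\theta^{-2m}(1+d|t|)^{2m}$. Let $N\in\{d,d+1\}$ be odd. Then $F\Omega_N^m$ has degree at most $Cd$ and is bounded by $CS\theta^{-2m}$ on this interval.

For $|t|\le t_1/(2d)$, Lemma 2.3(a) gives $\Omega_N\ge c$ and $|\Omega_N^{(j)}|\le C_jd^j$. Bernstein's inequality and the quotient rule therefore give $|F^{(2m+1)}|\le CS\theta^{-2m}d^{2m+1}$ there. Equivalently,
$$|\Phi^{(2m+1)}(y)|\le C\theta\qquad\text{for }|y|\le t_1/(2\theta).$$
The functions $\Phi$ are locally uniformly bounded. By Taylor's formula, a subsequence converges locally in $C^{2m}$ to a polynomial of degree at most $2m$. This limit lies between $0$ and $A'y^{2m-2}(y-1)^2$, so it equals $w\,y^{2m-2}(y-1)^2$ for some $w\ge0$.

*Step 2: the scale $\ell$.* Put $\Psi(X)=F(\ell X)/\ell$, so that $\Psi^{(2m-2)}(X)=\Phi^{(2m-2)}(\varrho X)$. If $w=0$, a further subsequence of $\Psi$ converges to a polynomial of degree at most $2m-3$. It lies between $0$ and $A'\prod_{i=1}^{m-1}(X-i)^2$, and so is zero. But $\Psi(-1)\ge g(-\ell)/\ell\to g_1(0)>0$. Hence $w>0$.

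*Step 3: the steep minimum.* Since $0\le\sigma\le F$, the polynomials $\sigma(\beta y)/S$ have bounded coefficients. Every limit of them is divisible by $y^{2m-2}(y-1)^2$ and has degree at most $2r<2m$. They therefore tend to zero, and $H(\beta y)/S\to w\,y^{2m-2}(y-1)^2$ locally in $C^2$.

As $h/\beta=\varrho^{m-1}\to0$ and $S(h/\beta)^2=\ell$, we obtain
$$H(\beta+h)+H(\beta-h)-2H(\beta)=(2w+o(1))\,\ell.$$
On the other hand, $H(\beta)\le\epsilon$ and $H(\beta\pm2h)\le v(\beta\pm2h)+\epsilon\le C\ell$. By (4.1), $H(\beta\pm h)\le C\sqrt{\epsilon\ell}=o(\ell)$. This is a contradiction. ∎

The third family shows that blocks fitted to the degree leave an error of order $1/m$ for exponentially many relaxation orders.

**Proposition 4.3.** *There are $c,C_2>0$ such that $E(m,m,k)\ge c/m$ whenever $k\ge2$ and $m\ge C_2\log k$.*

*Proof.* By taking $C_2$ large, we may assume that $m$ is large. Fix $0<a_0<\dots<a_r\le t_1$. Put $I=[-a_0/2,a_0/2]$, $\kappa=2r+4$ and
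$$W=(t-a_0)^\kappa\,\mathbb R[t]_{2m-\kappa}.$$
Let $q\in W$ be a best uniform approximation to $g_+$ on $I$, with error $e$.

We first show that $e\ge c/m$. On $I$ we have $2g_+-g=|t|g_1$. By Jackson's theorem, there is $\omega\in\mathbb R[t]_m$ with $\|\omega g_1-1\|_I\le C/m^2$. Then $\omega\,(2q-g)$ has degree at most $3m$ and is within $Ce+C/m^2$ of $|t|$ on $I$. Bernstein's theorem gives $e\ge c/m$.

By alternation, $q-g_+$ takes the values $\pm e$ alternately at $2m-\kappa+2$ points of $I$. Exactly $m-r-1$ of these points carry the value $+e$. Let $Z$ consist of them and of $a_0,\dots,a_r$, so that $|Z|=m$.

Let $\epsilon>E(m,m,k)$, and let $U\in\mathbb R[t]_{m-1}$ interpolate $g_++\epsilon$ on $Z$. For large $M$, the polynomial $v=U+M\prod_{a\in Z}(t-a)^2$ is a test polynomial. Lemma 4.1 gives $F=H+\sigma\in\mathbb R[t]_{2m}$ with $F\ge g_+$ on $J$ and $F\le g_++2\epsilon$ on $Z$.

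Since $g_+(a_i)=0$, inequality (4.2) bounds the coefficients of $\sigma$ by $C\epsilon$. With (4.1), this gives $|F^{(j)}(a_0)|\le Ck^j\epsilon$ for $j<\kappa$. Let $T$ be the Taylor polynomial of degree $\kappa-1$ of $(t/a_0)^{\kappa-2m}F$ at $a_0$, and put $S=(t/a_0)^{2m-\kappa}T$. Then $F-S\in W$ and, for large $C_2$,
$$\|S\|_I\le C(k+m)^\kappa4^{-m}\epsilon\le\epsilon.$$
At the alternation points, $F-S-q\in W$ is alternately at most $3\epsilon-e$ and at least $e-\epsilon$. If $3\epsilon<e$, it is a nonzero element of $W$ with $\dim W$ zeros in $I$, which is impossible. Hence $\epsilon\ge e/3\ge c/m$. ∎

In all three families, $\deg s\ge2r+2>\deg l$. The objectives are therefore SPLD polynomials in the sense of [7].

### 4.3. The sharp rates

**Theorem 4.1.** *Let $l$ be nonseparable with $\deg l\le2r$. For all $r<m\le d$ and $k\ge n\max\{4,\deg l\}$,*
$$c_m\,R(m,d,k)\le E(m,d,k)\le C\,R(m,d,k).$$
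*Here $C$ depends only on $n$ and $l$, and $c_m>0$ depends only on $l$, $r$ and $m$.*

*Proof.* The upper bound is Theorem 3.1 with $\Lambda=L$. The lower bound follows from Propositions 4.1 and 4.2. ∎

**Theorem 4.2.** *Let $l$ be nonseparable with $\deg l\le2r$. For all $d\ge1$ and $k\ge n\max\{4,\deg l\}$,*
$$c\Big(\frac1{\sqrt k}+\frac1{d+\log k}\Big)\le\sup_{m>r}E\big(m,\max\{m,d\},k\big)\le C\Big(\frac1{\sqrt k}+\frac1{d+\log k}\Big),$$
*where $c,C>0$ depend only on $n$, $l$ and $r$.*

*Proof.* Put $d'=\max\{m,d\}$. Considering the cases $d'\le\sqrt k$ and $d'>\sqrt k$ shows that $R(m,d',k)\le2k^{-1/2}+1/d$. We also have $E(m,d',k)\le E(m,m,k)$ and
$$R(m,m,k)\le\frac1{\sqrt k}+\frac2m\,e^{-(\log k)/(2m)}\le\frac1{\sqrt k}+\frac2{\log k}.$$
The upper bound follows from Theorem 4.1, whose upper constant does not depend on $m$. For the lower bound, apply Proposition 4.1 with $m=r+1$, and Proposition 4.3 with $m=\max\{d,r+1,\lceil C_2\log k\rceil\}$. ∎

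## 5. Conclusions and further remarks

We have determined the worst-case error of the BSOS-SPLD hierarchy on the box for every nonseparable coupling term. With fixed blocks and separable degree $2m$, the error has order $k^{-1/(2m-2)}$. Blocks of size about $\sqrt k$ improve it to $k^{-1/2}$, and larger blocks gain at most a constant factor. This supports the use of oversized blocks in [7], and suggests the rule $d\approx\max\{m,\sqrt k\}$.

The upper bound does not use the multivariate SOS block. Theorems 4.1 and 4.2 therefore hold unchanged for the hierarchy of [12], which replaces that block by a subcone.

These are worst-case results: the hard instances depend on $k$, while each fixed objective has error $O(1/k)$ by [3]. We have not determined how the best constant $c_m$ depends on $m$. Theorem 3.1 is also not uniform in the separable parts of the constraints.

## Appendix

*Proof of Lemma 2.1.* Let $e_j$ be the $j$-th elementary symmetric polynomial in $K$ variables. If $\xi_1,\dots,\xi_K$ are independent Bernoulli variables with mean $x$, then $e_j(\xi_1-t,\dots,\xi_K-t)$ has mean $\binom Kj(x-t)^j$. Hence
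$$b_a\big((\cdot-t)^j\big)=e_j(\mathbf y)\Big/\binom Kj,$$
where $\mathbf y$ has $a$ entries $1-t$ and $K-a$ entries $-t$. Since $t=a/K$, we have $\sum_iy_i=0$ and $\sum_iy_i^2\le K/4$. Thus, for $z\in\mathbb C$,
$$\Big|\prod_i(1+zy_i)\Big|^2=\prod_i\big(1+2y_i\operatorname{Re}z+|z|^2y_i^2\big)\le e^{K|z|^2/4}.$$
Cauchy's estimate on the circle $|z|^2=4j/K$ gives $|e_j(\mathbf y)|\le(eK/(4j))^{j/2}$. As $\binom Kj\ge(K/j)^j$, we get $|b_a((\cdot-t)^j)|\le(j/K)^{j/2}$. It remains to expand $p$ at $t$ and use $e_1(\mathbf y)=0$. ∎

*Proof of Lemma 2.2.* Put $w=e^{2\mathrm i\theta}$ and $w_i=e^{2\mathrm i\theta_i}$. Write $U(w):=w^jT=w^{-(N-j)}F(w)$, where $F$ is a polynomial of degree at most $2N$. It is bounded by $\|T\|$ on the unit disc. Newton's formula gives
$$U(w)=Q(w)+U[w_1,w_1,\dots,w_j,w_j,w]\prod_{i=1}^j(w-w_i)^2,\qquad\deg Q<2j.$$

Consider divided differences at nodes on the unit circle. Those of $F$ of order $b$ are at most $(2N)^b\|T\|/b!$ in modulus, by the Hermite–Genocchi formula and Bernstein's inequality. If $N>j$, those of $w^{-(N-j)}$ of order $a\le2j$ are sums of $\binom{N-j+a-1}a\le(2N)^a/a!$ terms of modulus one. The bound $(2N)^a/a!$ is trivial if $N=j$.

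By the Leibniz rule, the divided difference of $U$ above is at most $(4N)^{2j}\|T\|/(2j)!$ in modulus. Now divide Newton's formula by $w^j$, use $(w-w_i)^2/w=-4w_i\sin^2(\theta-\theta_i)$, and take real parts. ∎

*Proof of Lemma 2.3.* (a) With $T_N$ the Chebyshev polynomial, put
$$\Omega_N(t)=\frac{T_N(t/4)^2+\sinh^21}{N^2\big((t/4)^2+\sinh^2(1/N)\big)}.$$
For odd $N$ we have $T_N(\mathrm i\sinh y)=\pm\mathrm i\sinh Ny$, so $\Omega_N$ is a polynomial. It is positive on $\mathbb R$, and the first estimate follows from $|T_N|\le1$ on $[-1,1]$.

Let $\zeta=t+z$ with $|t|\le2$. Then $|\operatorname{Im}\arccos(\zeta/4)|\le C|z|$, so $|T_N(\zeta/4)|\le e^{CN|z|}$. For $N|\zeta|\ge6$, the denominator has modulus at least $c(1+N^2|\zeta|^2)$. For $N|\zeta|\le6$, the maximum principle then gives $|\Omega_N(\zeta)|\le C$. In both cases,
$$|\Omega_N(\zeta)|\le Ce^{CN|z|}/(1+N^2|\zeta|^2).$$
The second estimate follows from $1+N^2t^2\le2(1+N^2|z|^2)(1+N^2|\zeta|^2)$.

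(b) Put
$$\chi=\frac{\Omega_N^{m+1}}{\int_{-2}^2\Omega_N^{m+1}},\qquad\chi_i(t)=\int_{i/N}^{(i+1)/N}\chi(t-z)\,dz.$$
Each $\chi_i$ is nonnegative on $\mathbb R$ and has the required degree. On $[-2,2]$, the function $\chi$ is within a factor $C^m$ of $N(1+N^2t^2)^{-m-1}$. For $\alpha\ge1$, Cauchy's estimate with radius $\alpha/(mN)$ gives $|\chi^{(\alpha)}|\le C^m(CmN)^\alpha\chi$ there. Integration gives the derivative bound for $i\ne*$.

Since $A_i(t)\le3(1+N^2(t-z)^2)$ on the interval of integration, we have on $[0,1]$
$$\sum_{i\ne*}\chi_iA_i^m\le C^m\int_{\mathbb R}\frac{N\,dy}{1+N^2y^2}\le C^m.$$

Finally, for $t\in[0,1]$,
$$\chi_*(t)=\int_{-2}^{t-2}\chi+\int_{t+1}^2\chi.$$
The domain of integration has length one and lies in $\{1\le|y|\le2\}$, where $\chi$ is within a factor $C^m$ of $N^{-2m-1}$. So $\chi_*(t)$ is also within a factor $C^m$ of $N^{-2m-1}$. This gives $0\le\chi_*A_*^m\le C^m$. The derivative bound follows from $\chi_*^{(\alpha)}(t)=\chi^{(\alpha-1)}(t-2)-\chi^{(\alpha-1)}(t+1)$. ∎
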